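# Unlabeled Data and Finite Classes: Tight Bounds from the Fixed-Distribution Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt, Simon and Szörényi bounded the label-complexity gap between supervised and fixed-distribution PAC-learning of a finite class $C$ by $O(\log|C|)$. Golovnev, Pál and Szörényi showed that this order is attained. Both results look at the fixed-distribution learner at a single accuracy. We bound the label complexity of every consistent learner, in the non-agnostic setting, in terms of $|C|$ and the whole fixed-distribution learning curve $f$. Suppose that $\eta f(\eta)$ is non-increasing and at least 1. Then, in the worst case over classes of a given large size and at constant confidence, no supervised learner improves on our bound by more than a universal constant, at any accuracy below $1/4$. For example, at a fixed accuracy, the curve $1/\eta$ reduces the worst-case number of labels from $\Theta(\log|C|)$ to $\Theta(\sqrt{\log|C|})$.

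We also show that $O(\log(2/\delta)/\varepsilon)$ labels can suffice for a semi-supervised learner where no bounded number suffices for a supervised one. For countable classes this dependence on $\varepsilon$ is optimal. Finally, for classes of infinite VC-dimension, the same semi-supervised bound is compatible with arbitrarily slow supervised learning on a single distribution and target.

**Keywords and phrases** label complexity, semi-supervised learning, learning curves

## 1 Introduction

A PAC-learner receives examples that are drawn from a distribution $P$ and labeled by an unknown member of a known concept class $C$. With probability greater than $1-\delta$, it must return a hypothesis of error less than $\varepsilon$. A *supervised* learner sees nothing else. A *semi-supervised* learner also receives unlabeled examples, and a *fixed-distribution* learner is told $P$. Ben-David, Lu and Pál [2] asked how many labels such information can save when nothing ties the target to $P$. The main answers so far are these:

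- Darnstädt, Simon and Szörényi [6] proved that the saving is at most a factor $O(\log|C|)$ for a finite class that contains both constant functions, if the supervised learner is allowed twice the error.
- Building on [7], they also found a family of distributions on which the class $C_*$ of Boolean projections is learned semi-supervised from $O(1/\varepsilon^2+\log(1/\delta)/\varepsilon)$ labels, although no bounded number of labels suffices for a supervised learner.
- Golovnev, Pál and Szörényi [10] proved that the factor $\log|C|$ is attained, at a constant accuracy, by the projections over $\{0,1\}^n$.

The factor $\log|C|$ is therefore the last word if all we know about the fixed-distribution learner is its performance at one accuracy. But the distributions in [10] are tailored to that accuracy, whereas a guarantee usually covers all accuracies at once. This paper determines what such a guarantee implies for supervised learning.

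Two other lines of work are related:

- Dughmi and Pour [8, 9] compare supervised learners with those fixed-distribution guarantees that can be certified from unlabeled data. They show that squaring the sample size suffices. We do not require certificates.
- Göpfert et al. [11] show that unlabeled data cannot make an unlearnable problem learnable if its amount is bounded independently of $P$. They ask whether it can improve the learning *rate* when distribution and labeling are unrelated, and note that [6] rules this out, up to logarithms, for non-agnostic learning with finite VC-dimension.

### Main Results:

As in [6], $m_{C,P}(\varepsilon,\delta)$ is the least number of labels with which $C$ can be learned under the fixed distribution $P$, and $m^A_{C,P}(\varepsilon,\delta)$ is the least number with which a learner $A$ succeeds under $P$ without being told $P$. The *learning curve* of $(C,P)$ is the function $\eta\mapsto m_{C,P}(\eta,1/4)$. A learner is *consistent* if it always returns a member of $C$ that agrees with its sample. For a function $f:(0,1]\to[0,\infty)$, put

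$$\Psi_f(N,\varepsilon)=\min_{k\in\{1,2,\dots\}}\left\{\sum_{j=1}^{k-1}2^{-j}\Big(1+\frac{\log(1/\varepsilon)}{j}\Big)f(2^{-j}\varepsilon)\;+\;\frac{\log N}{k\,\varepsilon}\right\}. \tag{1}$$

The choice $k=1$ gives the Occam bound, on which the upper bound of [6] rests.

▶ **Theorem 1.** *Let $C$ be finite, $A$ a consistent learner, $P$ any distribution, and $f$ the learning curve of $(C,P)$. For all $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\alpha\ge2$, the following hold with universal constants:*

1. $m^A_{C,P}(\varepsilon,\delta)=O\big(\Psi_f(|C|,\varepsilon)+\log(2/\delta)/\varepsilon\big)$.
2. $m^A_{C,P}(\varepsilon,1/4)=O\big(\log(2/\varepsilon)+\log|C|/\log\alpha\big)\cdot m_{C,P}(\varepsilon/\alpha,1/4)$.

Call $f$ *regular* if $\eta f(\eta)$ is non-increasing in $\eta$ and at least 1. Examples are $K/\eta^p$ and $K\log(2/\eta)/\eta$ with $K,p\ge1$. For regular curves, $\Psi_f$ cannot be improved, even by improper or randomized learners.

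▶ **Theorem 2.** *There are universal constants $N_0$ and $\kappa>0$ such that, for every regular $f$, every $N\ge N_0$ and every $\varepsilon<1/4$, there are a class $C$ with $|C|\le N$ and a finite family $\mathcal P$ of distributions with these properties:*

1. *Some semi-supervised learner $A$ has $m^A_{C,P}(\eta,\delta)=O(f(\eta)+\log(1/\delta)/\eta)$ for all $\eta$, $\delta$ and $P\in\mathcal P$, with a universal constant. In particular, all learning curves are $O(f)$.*
2. *For every supervised learner and every $m\le\kappa\Psi_f(N,\varepsilon)$, there are $P\in\mathcal P$ and a target in $C$ for which $m$ labels lead to error at least $\varepsilon$ with probability greater than $1/2$.*

For $f(\eta)=K/\eta$ with $1\le K\le\log N$, and for $\varepsilon\le1/2$, Lemma 8 gives

$$\Psi_f(N,\varepsilon)=\Theta\left(\frac{\sqrt{K\log N}}{\varepsilon}+\frac{K\log(1/\varepsilon)}{\varepsilon}\,\log\Big(1+\frac{\log N}{K\log(1/\varepsilon)}\Big)\right). \tag{2}$$

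Our construction also sharpens the separation in [6], for the same class. Recall that $C_*$ consists of the zero function and the functions $x\mapsto x_i$ on $\{0,1\}^*$, where $x_i=0$ for $i>|x|$.

▶ **Theorem 3.**

1. *There are a family $\mathcal P$ of distributions on $\{0,1\}^*$ and a semi-supervised learner $A$ with $m^A_{C_*,P}(\varepsilon,\delta)=O(\log(2/\delta)/\varepsilon)$ uniformly over $P\in\mathcal P$, such that every supervised learner $B$ has $\sup_{P\in\mathcal P}m^B_{C_*,P}(\varepsilon,\delta)=\infty$ for all $\varepsilon<1/2$ and $\delta<1$. As in [6], the number of unlabeled examples depends on the length of the strings.*
2. *Let $C$ be countable and $0<\eta_0\le1/2$. If $m_{C,P}(\eta,1/4)<1/(8\eta)$ for all $\eta\le\eta_0$, then $O(1/\eta_0^2+\log(1/\delta)/\eta_0)$ labels give every consistent learner error zero under $P$, with probability greater than $1-\delta$.*

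In Theorem 3, the hard distribution changes with the sample size. The last result fixes both the distribution and the target.

▶ **Theorem 4.** *For every sequence $\gamma_m\to0$, there are a class $C$ over a countable domain and a family $\mathcal P$ of distributions with these properties:*

1. *Some semi-supervised learner learns $C$ under every $P\in\mathcal P$ from $O(\log(2/\delta)/\varepsilon)$ labels and a number of unlabeled examples that does not depend on $P$.*
2. *For every supervised learner there are $P\in\mathcal P$ and a target in $C$ such that, almost surely, its error after $m$ examples is at least $\gamma_m$ for all large $m$.*

We add some remarks.

- Fix an accuracy below $1/4$, and let $\delta=1/4$. The worst-case supervised label complexity is $\Theta(\sqrt{\log|C|})$ for learning curves $O(1/\eta)$. It is $\Theta(\log|C|/\log\log|C|)$ for curves $O(1/\eta^p)$ with $p>1$. So at a fixed accuracy, the factor $\log|C|$ is never attained under a polynomial bound on the curve that is independent of $|C|$.
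- The dependence on $\varepsilon$ matters. By (2), the full $\log|C|/\varepsilon$ can be necessary at $\varepsilon=1/|C|$, even for the curve $O(1/\eta)$.
- Theorem 3 removes the term $1/\varepsilon^2$ from Theorem 2 of [6]. Its second part shows that no countable class permits a uniform bound $o(1/\varepsilon)$ in such a separation.
- Theorem 4 admits every combination of $P\in\mathcal P$ and $c\in C$. It thus answers the question of [11] positively when infinite VC-dimension is allowed.

## 2 Definitions, Notations and Facts

We write $\log$ for the binary logarithm and $\oplus$ for the symmetric difference. Concepts are identified with subsets of the domain, and the *distance* of $c$ and $c'$ is $P(c\oplus c')$.

### 2.1 Prerequisites from Probability Theory

If $Z$ is binomial with mean $\nu$, the Chernoff bounds give, for $\lambda\ge1$,

$$\Pr[Z\ge u]\le e^{\lambda\nu}\lambda^{-u}\qquad\text{and}\qquad\Pr[Z\le\nu/2]\le e^{-\nu/8}. \tag{3}$$

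We use the Leftover Hash Lemma for random linear maps.

▶ **Lemma 5** ([12]). *Let $z$ be uniform on a non-empty set $A\subseteq\mathbb F_2^n$, and let $W$ be an independent uniform $R\times n$ matrix over $\mathbb F_2$. Then $(W,Wz)$ has total variation distance at most $\frac12\sqrt{2^R/|A|}$ from the uniform distribution.*

### 2.2 Prerequisites from Learning Theory

▶ **Lemma 6** ([4]). *A consistent learner for a finite class $C$ meets the $(\varepsilon,\delta)$-criterion under every distribution once it has at least $\ln(|C|/\delta)/\varepsilon$ labels.*

A learner that knows $P$ can simulate a semi-supervised one. Conversely, if $P$ belongs to a known finite family, finitely many unlabeled examples identify it with probability at least $1-\delta/2$. On finite families, the two settings therefore differ only by a factor two in $\delta$.

The next lemma localizes the counting argument of Benedek and Itai [3].

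▶ **Lemma 7.** *Let $0<\rho\le1$, $\eta>0$ and $m=m_{C,P}(\eta,1/4)<\infty$. Suppose that $B\subseteq C$ has at least two members, all within distance $\rho$ of some concept $c_0$, with pairwise distances at least $2\eta$. Then $4\rho m\ge1$ and $\ln|B|\le8\rho m\ln(e/\rho)$.*

**Proof.** It suffices to treat finite $B$. Take a fixed-distribution learner that needs $m$ labels. Call an outcome of the $m$ sample points and of the learner's coins *good for $c$* if the learner has error less than $\eta$ on target $c$ and at most $4\rho m$ points lie in $c\oplus c_0$. By Markov's inequality, this has probability greater than $1/2$ for each $c\in B$. So some outcome is good for more than $|B|/2$ concepts.

These concepts label the sample in distinct ways, because no hypothesis has distance less than $\eta$ from two of them. Hence

$$\frac{|B|}2<\sum_{i\le4\rho m}\binom mi\le\rho^{-4\rho m}(1+\rho)^m\le(e/\rho)^{4\rho m}.$$

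The sum exceeds 1, so $4\rho m\ge1$. Then $2\le(e/\rho)^{4\rho m}$, and the second claim follows. ◀

## 3 Supervised Learning Versus the Learning Curve

Section 3.1 proves the upper bound and Section 3.2 the matching lower bound. Section 3.3 applies the lower-bound construction to infinite classes.

### 3.1 Proof of Theorem 1

We use chaining. Bshouty, Li and Long [5] analyzed consistent learners in this way, in terms of the doubling dimension and the VC-dimension. Here Lemma 7 controls the sizes of the nets, and their radii decrease doubly exponentially.

Let $k$ attain the minimum in (1). If $k\le9$, Lemma 6 proves the first part, so assume $k\ge10$. Put

$$\Lambda=\log(1/\varepsilon),\qquad g_l=2^{-l}(1+\Lambda/l)f(2^{-l}\varepsilon),\qquad\Phi=\sum_{l=1}^{k-1}g_l .$$

Let the sample size satisfy

$$M\ge5000\,\Phi+\frac{36\ln|C|}{k\varepsilon}+\frac{16\ln(8/\delta)}{\varepsilon}. \tag{4}$$

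Fix the target $c^*$ and a radius $r=2^i\varepsilon$, where $i\ge0$. Consider the *shell* of concepts whose distance from $c^*$ lies in $[r,2r)$, and assume that it is non-empty. We bound the probability that it contains a concept consistent with the sample.

**Step 1: Nets.** For $j\ge0$, let $Y_j$ be a maximal subset of the shell with pairwise distances at least $2^{-j}r$. Put $Y_{-1}=\{c^*\}$. Each member of $Y_j$ is within distance $\rho=\min\{1,2^{1-j}r\}$ of a member of $Y_{j-1}$, and $\ln(e/\rho)\le j+1+\Lambda$. Apply Lemma 7 around each member of $Y_{j-1}$, with $\eta=2^{-j-1}\varepsilon$. This gives $\ln|Y_j|\le\ln|Y_{j-1}|+32r(j+1)g_{j+1}$, and so

$$\ln|Y_j|\le32r\sum_{l=1}^{j+1}l\,g_l. \tag{5}$$

Let $j_s=2^{s+3}$, and let $S$ be the largest index with $j_S\le k-2$. Then $j_S\ge k/3$. Put $H_s=\ln|Y_{j_{s+1}}|$ for $0\le s<S$, and $H_S=\ln|C|$. The term $l\,g_l$ appears in the bound (5) for $H_s$ only if $j_s\ge l/3$, and the reciprocals of these $j_s$ sum to at most $6/l$. With (4), we obtain

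$$\sum_{s=0}^S\frac{H_s}{j_s}\le192\,r\Phi+\frac{3\ln|C|}k\le\frac{Mr}{12},\qquad\ln|Y_8|\le288\,r\Phi\le\frac{Mr}{16}. \tag{6}$$

**Step 2: Links.** For $c$ in the shell, set $c_{S+1}=c$. For $s=S,\dots,0$, let $c_s$ be the member of $Y_{j_s}$ nearest to $c_{s+1}$, with ties broken in a fixed way. The *link* $c_s\oplus c_{s+1}$ has mass less than $2^{-j_s}r$. It is determined by $c_{s+1}$, so there are at most $e^{H_s}$ links of index $s$.

By (3) with $\lambda=2^{j_s/2}\ge16$, a given link of index $s$ contains $u$ or more sample points with probability at most $\exp(Mr/16-uj_s/3)$. Define

$$u_s=\frac3{j_s}\Big(H_s+\frac{Mr}{16}+\frac{(s+1)Mr}8\Big).$$

Except with probability $e^{-(s+1)Mr/8}$, every link of index $s$ contains fewer than $u_s$ sample points. Since $\sum_s1/j_s\le1/4$ and $\sum_s(s+1)/j_s\le1/2$, inequality (6) gives

$$\sum_su_s\le Mr\Big(\frac14+\frac3{64}+\frac3{16}\Big)<\frac{Mr}2.$$

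**Step 3: Conclusion.** By (3) and (6), except with probability $e^{-Mr/16}$, every member of $Y_8$ disagrees with $c^*$ on more than $Mr/2$ sample points. If $c$ is consistent, every sample point in $c_0\oplus c^*$ lies in one of the links of $c$. As $c_0\in Y_8$, this is impossible outside the exceptional events.

Put $x=e^{-M\varepsilon/16}\le\delta/8$. For the shell with $r=2^i\varepsilon$, the exceptional events have total probability at most $2x^{2^i}$. Summing over $i$ gives at most $4x<\delta$. This proves the first part.

For the second part, no labels are needed if all distances in $C$ are below $\varepsilon$. Otherwise, let $r$ be the smallest distance in $C$ that is at least $\varepsilon$. A member of $C$ with error less than $r$ has error less than $\varepsilon$. Let $m=m_{C,P}(\varepsilon/\alpha,1/4)$. Lemma 7, applied to a pair at distance $r$, gives $1/r\le4m$.

Now use the first part at accuracy $r$, and take $k=\lfloor\log\alpha\rfloor$ in (1). Each value $f(2^{-j}r)$ in the sum is at most $m$, so the sum is at most $(1+\Lambda)m$. The remaining terms are $O(1+\log|C|/k)\,m$. ◀

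We next evaluate the bound for the curves named in the introduction.

▶ **Lemma 8.** *Equation (2) holds in the stated range. For fixed $p>1$ and fixed $\varepsilon$, the curve $f(\eta)=\eta^{-p}$ has $\Psi_f(N,\varepsilon)=\Theta(\log N/\log\log N)$.*

**Proof.** Let $f(\eta)=K/\eta$ and $x=(\log N)/K\ge1$. Then

$$\frac{\varepsilon\Psi_f}K=\min_k\Big\{k-1+\Lambda\sum_{j<k}\frac1j+\frac xk\Big\}.$$

If $x\le\Lambda$, the minimum is $x$, in agreement with (2). If $x>\Lambda$, the lower bound follows from $k-1+x/k\ge\sqrt x$ and $\Lambda\ln k+x/k\ge\Lambda(1+\ln(x/\Lambda))$. The choice $k=\lceil\min\{\sqrt x,x/\Lambda\}\rceil$ gives the upper bound.

For $f(\eta)=\eta^{-p}$ and $k\ge2$, the sum in (1) is $\Theta(2^{(p-1)k})$. It is $O(\sqrt{\log N})$ at $k=\lceil\log\log N/(2p-2)\rceil$, and it is $\Omega(\log N)$ for $k\ge\log\log N/(p-1)$. Both bounds follow. ◀

### 3.2 Proof of Theorem 2

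As in [6, 7, 10], the distribution singles out one heavy concept, which is hidden among light ones. We add rare points, called *tags*, that reveal the name of a concept piece by piece as the sample grows. They keep the learning curve low at every accuracy. The tags of the hidden concept are deleted, so a supervised learner never sees them.

**The construction.** The parameters are an integer $L\ge0$ and integers $\ell_1,\ell_2,\dots\ge0$ with finite positive sum $n$. A vector $z\in\mathbb F_2^n$ is cut into blocks $z_j$ of length $\ell_j$, and $j$ is called the *level* of the block. For $s\ge0$, *stage* $s$ consists of the levels $2^s\le j<2^{s+1}$. Put

$$n_s=\sum_{2^s\le j<2^{s+1}}\ell_j,\qquad r_s=12\cdot2^s,\qquad T_s=\frac{n_s}{r_s},\qquad T=\sum_sT_s,\qquad p_j=2^{-L-6j}.$$

A level is *active* if $\ell_j>0$, and a stage is active if $n_s>0$. The domain is the disjoint union of a point $\bot$ and the following sets of linear systems $(W,v)$ over $\mathbb F_2$:

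- for each active level $j$, the *tags* of level $j$, which are the systems of $L+j$ equations in the block $z_j$;
- for each active stage $s$, the *main points* of stage $s$, which are the systems of $r_s$ equations in the blocks of stages $0,\dots,s$.

We write $Wz$ for the product of $W$ with the relevant blocks of $z$. The concept $c_z$ consists of the systems with $Wz=v$, and it does not contain $\bot$. Let $C=\{c_z:z\in\mathbb F_2^n\}$.

Let $\tau\le1/31$ be the sum of $2^{-5j}$ over the active levels, and put $\mu=(1-\tau)2^{-L}$. For $a\in\mathbb F_2^n$, a point is drawn from $P_a$ as follows.

- For each active level $j$, with probability $2^{-5j}$, draw a uniform tag of level $j$. If $a$ solves it, output $\bot$ instead.
- For each active stage $s$, with probability $\mu T_s/T$, output a main point of stage $s$. Draw $W$ uniformly and toss a fair bit $\varphi$. If $\varphi=1$, set $v=Wa$. If $\varphi=0$, draw $v$ uniformly.
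- With the remaining probability, output $\bot$.

Two observations will be used. The tags of level $j$ in any concept have mass at most $p_j$. If $z$ and $a$ differ somewhere in stages $0,\dots,s$, then $c_z$ contains a $2^{-r_s}$ fraction of the mass of the main points of stage $s$.

▶ **Lemma 9.** *For $\eta\in(0,1]$, let $\theta=\max\{\ell_j/(L+j):p_j>\eta/4\}$, where an empty maximum is 0. There is a learner that knows $a$ and, for every target in $C$, has error at least $\eta$ after $m$ examples from $P_a$ with probability at most $2^{\theta+2}e^{-m\eta/16}$. If $\eta\le2^{-L-r_s}$ for all active $s$, the same bound holds for the probability that its hypothesis differs from the target.*

**Proof.** Let $J$ be the largest level with $p_J>\eta/4$, or $J=0$ if there is none. Let $c_z$ be the target.

For each active $j\le J$, the learner estimates $z_j$ by a common solution of the positively labeled tags of level $j$. If there is no such tag, it uses $a_j$. It also finds the first stage $\sigma$ in which the label of a main point in the sample contradicts $c_a$, with $\sigma=\infty$ if there is none. It predicts as follows:

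- on tags of level at most $J$, and on main points of stages with $2^{s+1}-1\le J$, according to the estimated blocks;
- on the other main points of stages $s<\sigma$, according to $c_a$;
- everywhere else, 0.

If $z_j=a_j$, no positive tag of level $j$ can occur, and the estimate is right. Suppose $z_j\ne a_j$. The positive tags of level $j$ then have mass $p_j(1-2^{-L-j})\ge p_j/2$. The matrix of such a tag is uniform subject to $W(z_j-a_j)\ne0$. Distinct non-zero vectors over $\mathbb F_2$ are linearly independent, so this matrix annihilates any given non-zero vector with probability at most $2^{-L-j}$.

Given $q$ positive tags, the estimate is therefore wrong with probability at most $\min\{1,2^{\ell_j-(L+j)q}\}\le2^{\theta-q}$. Averaging over $q$ gives at most $2^\theta e^{-mp_j/4}$. We may assume $e^{-m\eta/16}\le1/2$, since the lemma is otherwise trivial. Summing over $j\le J$ shows that all estimates are right except with probability $2^{\theta+1}e^{-m\eta/16}$. Under the hypothesis of the last claim, the first prediction rule covers all tags and main points, so that claim follows.

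Let $E_s$ be the set of main points of stages at most $s$ in $c_a\oplus c_z$. These sets are nested, and the sample misses $E_s$ for all $s<\sigma$. The first of them with mass at least $\eta/2$, if there is one, is missed with probability at most $e^{-m\eta/2}$. Outside this event, the second rule contributes an error of less than $\eta/2$.

The third rule errs on tags of total mass at most $\sum_{j>J}p_j$. It applies to main points of stage $s$ only if $s\ge\sigma$ and $2^{s+1}\ge J+2$. In that case $z$ and $a$ differ in stages $0,\dots,s$, and $r_s\ge6(J+2)$. These errors have total mass at most $p_{J+2}$. Altogether the third rule contributes less than $2p_{J+1}\le\eta/2$. Adding the two failure probabilities completes the proof. ◀

▶ **Lemma 10.** *Let $0<\beta<1/2$. Suppose that every active stage satisfies $T_s\ge8$, $T_s\ge4^{-s-1}T$ and $2^{-r_s}\le\beta$. Put $\Delta=\sum_{s\text{ active}}2^{-T_s/4}$. Draw $a$ uniformly, and give a supervised learner $m\le2^LT/32$ examples from $P_a$, labeled by $c_a$. Then its error is less than $\mu(1/2-\beta)$ with probability at most $4\Delta/\beta^2$.*

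**Proof.** Append to the sample two independent test points, drawn from $P_a$ conditioned on being main points. The *type* of a point says whether it is $\bot$, a tag or a main point, and gives its level or stage. The types are independent of $a$.

The *record* consists of all types, all tags in the sample, and the pair $(W,Wa)$ for every main point, including the test points. The *ideal record* is obtained by replacing each $Wa$ with an independent uniform vector. We first bound what the tags reveal, then show that the two records are close, and finally deduce that the learner fails.

**Step 1: The tags.** Given the types and the tags, the parts $a^{(s)}\in\mathbb F_2^{n_s}$ of $a$ in the active stages are independent. Each is uniform on the set $A_s$ of vectors that solve none of the observed tags of stage $s$.

Given $a$, an observed tag of level $j$ has density $d_j=(1-2^{-L-j})^{-1}$ on its support, relative to the uniform distribution on tags of that level. Let $D_s$ be the product of these factors over the observed tags of stage $s$. Given the types, the tuple of these tags has density $2^{-n_s}|A_s|D_s$ relative to the uniform distribution. Hence

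$$\mathbb E\big[1/|A_s|\;\big|\;\text{types}\big]\le2^{-n_s}D_s.$$

A sample point is a tag of the active level $j$ with probability $2^{-5j}/d_j$, and $(2^{-5j}/d_j)(d_j-1)=p_j$. So $\mathbb ED_s\le(1+\sum_{j\ge2^s}p_j)^m$. By our assumptions,

$$m\sum_{j\ge2^s}p_j\le\frac{T\,2^{-6\cdot2^s}}{16}\le\frac{T_s}{16}\le\frac{n_s}{16}.$$

It follows that

$$\mathbb E\big[1/|A_s|\big]\le2^{-3n_s/4}. \tag{7}$$

**Step 2: The main points.** The sample contains on average at most $T_s/32$ main points of stage $s$. By (3) with $\lambda=4$, it contains more than $T_s/4$ of them with probability at most $2^{-T_s/4}$. Thus, except with probability $\Delta$, the matrices of the main points of each stage $s$, test points included, have at most $r_s(T_s/4+2)\le n_s/2$ rows in total.

Condition on types with this property, and on the tags. Stack the matrices of the main points of stage $s$. The corresponding products have the form

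$$y_s=U_sa^{(<s)}+V_sa^{(s)},$$

where $a^{(<s)}$ collects the earlier stages, and $U_s,V_s$ are independent uniform matrices.

We use the standard backward hybrid argument for block sources (see [13]). In the last active stage $s$, the pair $(V_s,a^{(s)})$ is independent of all other variables. By Lemma 5, replacing $V_sa^{(s)}$ with a fresh uniform vector changes the distribution by at most $\frac12\sqrt{2^{n_s/2}/|A_s|}$. After this replacement, $y_s$ is uniform and independent of everything else. The part of $a$ in the preceding active stage now influences only the products of its own stage, so we can repeat the argument there, and so on.

By (7) and Jensen's inequality, the total variation distance between the record and the ideal record is at most

$$\Delta+\sum_{s\text{ active}}2^{-n_s/8}\le2\Delta.$$

**Step 3: The learner.** The labeled sample and the test points can be generated from the record with fresh randomness. For a pair $(W,y)$, toss $\varphi$, set $v=y$ or draw $v$ uniformly as $\varphi$ dictates, and assign label 1 exactly if $v=y$. Tags and $\bot$ receive label 0.

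Let $h$ be the learner's hypothesis. For $i=1,2$, put $Z_i=1$ if the value of $h$ on the $i$-th test point differs from that point's bit $\varphi$, and $Z_i=-1$ otherwise. With the ideal record, the two bits are independent of $h$ and of the test points, so $\mathbb E[Z_1Z_2]=0$. With the true record, $\mathbb E[Z_1Z_2]=\mathbb E[(2q-1)^2]$, where $q$ is the probability, given $a$ and $h$, that $h$ differs from $\varphi$ on a fresh main point.

Therefore $\mathbb E[(2q-1)^2]\le4\Delta$, and $q<(1-\beta)/2$ has probability at most $4\Delta/\beta^2$. The label of a main point differs from $\varphi$ with probability at most $\beta/2$. So the error of $h$ is at least $\mu(q-\beta/2)$, and the lemma follows. ◀

**Proof of Theorem 2.** Choose $L\ge0$ with $2^{-L-3}\le\varepsilon<2^{-L-2}$. Put $t_j=2^{-j}\varepsilon f(2^{-j}\varepsilon)\ge1$. Distribute $n=\lfloor\log N\rfloor$ bits over the levels in increasing order, giving level $j$ up to $\lfloor t_j\rfloor(L+j)$ bits. Let $k$ be the last level that receives a bit.

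For $j<k$ we have $t_j(j+\log(1/\varepsilon))\le8\ell_j$. Using this $k$ in (1) gives

$$\varepsilon\Psi_f(N,\varepsilon)\le8\sum_{j<k}\frac{\ell_j}j+\frac{2n}k\le10\sum_{j\le k}\frac{\ell_j}j\le120\,T. \tag{8}$$

Moreover, $\ell_j\ge j$ for $j<k$. This has two consequences. First, $T\ge n/(12k)=\Omega(\sqrt n)$. Second, $T_s\ge2^s/12$ for every active stage but the last.

We now discard some stages so that Lemma 10 applies. Choose a constant $B\ge8$ with

$$2^{-B/8}\Big(1+\sum_{s\ge0}2^{-2^s/96}\Big)<\frac1{200}.$$

Set $\ell_j=0$ throughout each stage with $T_s<4^{-s-1}T$ or $T_s<B$. Stages of the first kind contribute less than $T/3$ to $T$. There are at most $\log(12B)+2$ active stages of the second kind, so they contribute at most $T/3$ if $N_0$ is large enough. The new total $T'$ thus lies in $[T/3,T]$. The remaining stages satisfy the hypotheses of Lemma 10 with $\beta=1/5$, and $\Delta<1/200$ by the choice of $B$. Let $C$ and $\mathcal P=\{P_a\}$ be the resulting class and family.

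For the first claim, $p_j>\eta/4$ implies $\eta<2^{-L-6j+2}\le2^{-j}\varepsilon$. By regularity, $t_j\le\eta f(\eta)$ for these $j$, so $\theta\le\eta f(\eta)$. Lemma 9 gives a fixed-distribution learner with $O(f(\eta)+\log(1/\delta)/\eta)$ labels. Since $\mathcal P$ is finite, a semi-supervised learner achieves the same order.

For the second claim, $\mu(1/2-\beta)\ge\frac{30}{31}\cdot\frac3{10}\,2^{-L}>\varepsilon$. By Lemma 10, a supervised learner with $m\le2^LT'/32$ labels succeeds with probability less than $1/2$ on average over $a$, and hence for some $a$. Finally, (8) and $2^L\ge1/(8\varepsilon)$ give $2^LT'/32\ge\kappa\Psi_f(N,\varepsilon)$ for a universal $\kappa>0$. ◀

### 3.3 Proof of Theorems 3 and 4

For $s\ge7$, let $G_s$ be the construction with $L=0$ in which only stage $s$ is active and $\ell_j=j$ on that stage. Here $T=T_s\ge2^s/12>8$, and $\theta\le1$ for every $\eta$. Also $\mu\to1$ as $s\to\infty$.

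**Proof of Theorem 3.** Map each point $x$ of $G_s$ to the string $(c_z(x))_z$ of length $2^n$. Let $\mathcal P$ consist of the images of all the distributions $P_a$, for all $s\ge7$. On these strings, $C_*$ induces the concepts $c_z$ and the zero function.

A learner that knows the distribution returns the zero function if all labels are 0. Otherwise it replaces each string by a preimage drawn from the conditional distribution under $P_a$, and runs Lemma 9 with $\eta=\varepsilon/2$. It then labels each string by the weighted majority of this hypothesis over the preimages. The target is constant on the preimages of a string, so the last step at most doubles the error. The failure probability is at most $e^{-m\varepsilon}+8e^{-m\varepsilon/32}$.

The length of one string reveals $s$ and leaves finitely many candidate distributions. So a semi-supervised learner also needs only $O(\log(2/\delta)/\varepsilon)$ labels.

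A supervised learner on strings yields one for $G_s$. Given $\varepsilon<1/2$ and $\delta<1$, fix $0<\beta<1/2-\varepsilon$. For large $s$, Lemma 10 applies and $\mu(1/2-\beta)\ge\varepsilon$. The success probabilities, summed over all $m\le T/32$ and averaged over $a$, amount to at most $4(T/32+1)2^{-T/4}/\beta^2$. This is less than $1-\delta$ for large $s$. Hence a single $a$ defeats the learner at all these sample sizes. Since $T\to\infty$, the first part follows.

For the second part, suppose that two concepts have distance $\rho\in(0,2\eta_0]$. Lemma 7 with $\eta=\rho/2$ gives $m_{C,P}(\eta,1/4)\ge1/(8\eta)$, a contradiction. So every distance is either zero or greater than $2\eta_0$. By Lemma 7 with $\rho=1$, there are at most $e^{1/\eta_0}$ concepts up to distance zero. Since $C$ is countable, almost surely all pairs at distance zero agree on the sample. Now apply Lemma 6, at accuracy $\eta_0$, to a set of representatives. ◀

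For the last theorem, we combine independent copies of the construction and choose the instance at random, in the manner of the strong minimax lower bounds of Antos and Lugosi [1].

**Proof of Theorem 4.** Put $w_1=1/2$ and $w_2=1/4$. For $i=1,2,\dots$, choose $s_i\ge7$, larger than its predecessors, so large that the parameter $T^{(i)}$ of $G_{s_i}$ satisfies

$$\gamma_m\le w_{i+1}/4\quad\text{for all }m>T^{(i)}/32.$$

Then put $\nu_i=2^{-r_{s_i}}$ and $w_{i+2}=\min\{w_{i+1}/2,\,w_i\nu_i\}$.

The domain is the disjoint union of the domains of the $G_{s_i}$, called *components*, and one extra point. A concept chooses an arbitrary concept in each component and is 0 on the extra point. For a sequence $\mathbf a=(a^1,a^2,\dots)$, the distribution $P_{\mathbf a}$ gives weight $w_i$ to $P_{a^i}$ on component $i$, and the remaining weight to the extra point.

For the first part, let $I$ be the number of indices with $w_i\ge\varepsilon/8$. The learner predicts 0 outside the first $I$ components, which costs less than $\varepsilon/4$. On the first $I$ components there are finitely many possible distributions. A number of unlabeled examples depending only on $\varepsilon$ and $\delta$ identifies them with probability at least $1-\delta/2$.

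On component $i\le I$, the learner runs Lemma 9 with accuracy $\eta_i$, where $\eta_i=\nu_i$ for $i\le I-2$ and $\eta_i=\varepsilon/(8w_i)$ otherwise. If all runs succeed, components $1,\dots,I-2$ are learned exactly, and the other two cost less than $\varepsilon/4$ together. Averaging over the binomial number of examples in component $i$ bounds its failure probability by $8e^{-mw_i\eta_i/32}$. We have $w_i\eta_i=\varepsilon/8$ for the last two components, and

$$w_i\eta_i\ge w_{i+2}\ge2^{I-2-i}\varepsilon/8\qquad(i\le I-2).$$

The failure probabilities thus sum to less than $\delta/2$ for some $m=O(\log(2/\delta)/\varepsilon)$.

For the second part, draw the $a^i$ independently and uniformly, and let the target be $c_{a^i}$ on component $i$. Suppose that $i\ge2$ and $T^{(i-1)}/32<m\le T^{(i)}/32$. The positions and values of the labeled examples outside component $i$ are independent of $a^i$. Condition on them, and apply Lemma 10 with $\beta=1/5$ to the at most $m$ remaining examples. Except with probability $100\cdot2^{-T^{(i)}/4}$, the error is at least $w_i/4\ge\gamma_m$.

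These probabilities are summable over $m$, because $\sum_iT^{(i)}2^{-T^{(i)}/4}<\infty$. By the Borel–Cantelli Lemma, the error is almost surely at least $\gamma_m$ for all large $m$. By Fubini's theorem, the same holds for almost every fixed $\mathbf a$. ◀

## 4 Final Remarks

Theorems 1 and 2 determine, up to universal constants and at constant confidence, the worst-case supervised label complexity for a given class size, accuracy and regular learning curve. They do not identify the gap of each individual class, which can be much smaller. For irregular curves, such as those that increase only at a sparse set of accuracies, we have proved only the upper bound. We also leave open whether the agnostic setting has a formula like (1).

## References

1. András Antos and Gábor Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30:31–56, 1998.
2. Shai Ben-David, Tyler Lu, and Dávid Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, pages 33–44, 2008.
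3. Gyora M. Benedek and Alon Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2):377–389, 1991.
4. Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.
5. Nader H. Bshouty, Yi Li, and Philip M. Long. Using the doubling dimension to analyze the generalization of learning algorithms. *Journal of Computer and System Sciences*, 75(6):323–335, 2009.
6. Malte Darnstädt, Hans Ulrich Simon, and Balázs Szörényi. Unlabeled data does provably help. In *STACS*, 2013.
7. Richard M. Dudley, Sanjeev R. Kulkarni, Thomas J. Richardson, and Ofer Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 40(3):883–885, 1994.
8. Shaddin Dughmi and Alireza F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.
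9. Shaddin Dughmi and Alireza F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.
10. Alexander Golovnev, Dávid Pál, and Balázs Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, pages 2328–2336, 2019.
11. Christina Göpfert, Shai Ben-David, Olivier Bousquet, Sylvain Gelly, Ilya Tolstikhin, and Ruth Urner. When can unlabeled data improve the learning rate? In *COLT*, 2019.
12. Russell Impagliazzo, Leonid A. Levin, and Michael Luby. Pseudo-random generation from one-way functions. In *STOC*, pages 12–24, 1989.
13. David Zuckerman. Simulating BPP using a general weak random source. *Algorithmica*, 16:367–391, 1996.
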